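# A COUNTING PROOF OF FINITE TERMINATION FOR THE OUTCOME-SPACE NORMAL CONE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the convergence theorem of Thang, Kim and Hung for their outer approximation algorithm in generalized concave multiplicative programming, under the differentiability and Slater assumptions that they use. The initial box is covered by finitely many cells, and every iteration that fails the stopping test deletes a whole cell. The proof needs no limit, subsequence or volume estimate, and it bounds the number of iterations explicitly. The stopping test and the definition of ε-optimality must be read with the same inequality sign; an example shows why.

**Key words:** *generalized multiplicative programming, outcome space, outer approximation, finite termination, iteration bound*

**Mathematics Subject Classification:** *90C26, 90C29*

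## 1 Introduction

Consider the problem

$$\max\ h(x)=\mathbf f_1(x)+\sum_{i=1}^{s}\mathbf f_{2i}(x)\mathbf f_{2i+1}(x)\quad\text{s.t. }x\in X, \tag{$MP_X$}$$

in which $X\subset\mathbb R^n$ is nonempty, compact and convex, and each $\mathbf f_j:\mathbb R^n\to\mathbb R$ is concave and takes positive values on $X$.

Global algorithms for this problem were given by Benson [3] and by Ashtiani and Ferreira [2]. Thang, Kim and Hung [11] proposed an outer approximation algorithm in $\mathbb R^{s+1}$ whose cuts come from a linear system. Their main result [11, Theorem 4.2] is that, for every $\varepsilon>0$, it stops with an $\varepsilon$-optimal solution. Their proof builds a second sequence of polytopes in a larger box and telescopes the volumes. The resulting convergent series shows that the step lengths tend to zero, and continuity of the objective finishes the argument.

We know of no other published proof of this theorem, but related methods have shorter ones. The classical argument of Kelley [6] (see also [5]) compares an iterate with all later ones and extracts a convergent subsequence. Lan [7, Proposition 1], who credits the construction to Ruszczyński, gives a quantitative version for convex minimization: he bounds the distance between any two iterates from below and then counts separated points in a box. Tuy's polyblock method [12] discards the orthant above a boundary point. Rashwan [9] proves its convergence using disjoint boxes and limit points, and bounds the number of iterations of a relaxed variant.

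Our proof is closest to Lan's, and it uses Tuy's orthant. Neither the counting principle nor the orthant is new. The simplification comes from fixing in advance a grid whose cells have their diagonal along the search direction. A failed stopping test then places a whole cell inside the discarded orthant. We therefore examine only one iteration, and compare points only in the coordinate order. No distances between iterates, norm estimates for the cuts or limits are needed. The supporting facts about the cuts are also proved here, from one application of the Karush–Kuhn–Tucker theorem. No result of [11] is assumed.

One point of wording needs correction. In [11] the stopping test has the sign $\le$, whereas the definition of $\varepsilon$-optimality has $<$. With these mixed signs the conclusion can fail in a tie (Example 5.1). We prove the theorem with $\le$ in both places and with $<$ in both places.

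Section 2 states the problem in outcome space and the assumptions. Section 3 treats the subproblem and the cuts. Section 4 contains the algorithm and the proof, followed by an optional sharpening of the iteration bound. Section 5 gives two examples, and Section 6 concludes.

## 2 The Problem in Outcome Space

We write $a\ge b$ if $a_j\ge b_j$ for all $j$, and $a\gg b$ if $a_j>b_j$ for all $j$. The box $\{u\mid a\le u\le b\}$ is denoted by $[a,b]$. Put $p=s+1$ and

$$f_1=\mathbf f_1,\qquad f_{i+1}=\sqrt{\mathbf f_{2i}\mathbf f_{2i+1}}\quad(i=1,\dots,s),\qquad \varphi(y)=y_1+\sum_{j=2}^p y_j^2 .$$

The set $U$ on which all the $\mathbf f_j$ are positive is open and convex, and it contains $X$. The components of $f=(f_1,\dots,f_p)$ are concave on $U$, because $\sqrt{ab}=\min_{\lambda>0}(\lambda a+b/\lambda)/2$ for $a,b>0$. The function $\varphi$ is convex on $\mathbb R^p$ and strictly increasing in each coordinate on $\mathbb R^p_+$, and $h=\varphi\circ f$ on $X$.

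Throughout we make the assumption under which the cuts are constructed in [11, Section 3.2].

**(A)** *The functions $f_j$ are differentiable at each point of $X$. Moreover, $X=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$, where the $g_i:\mathbb R^n\to\mathbb R$ are convex and differentiable, and some point satisfies all these inequalities strictly.*

Let $Y=f(X)$, a compact subset of $\operatorname{int}\mathbb R^p_+$. Its *weakly efficient set* $W(Y)$ consists of those $\bar y\in Y$ for which no $y\in Y$ satisfies $y\gg\bar y$. Every maximizer of $\varphi$ over $Y$ lies in $W(Y)$. Hence the problem

$$\max\ \varphi(y)\quad\text{s.t. }y\in W(Y) \tag{$WP_Y$}$$

has the same optimal value $\varphi^*$ as $(MP_X)$. A point $y\in W(Y)$ is an *$\varepsilon$-optimal solution* of $(WP_Y)$ if

$$\beta-\varphi(y)\le\varepsilon(|\varphi(y)|+1)\quad\text{for some }\beta\ge\varphi^*. \tag{2.1}$$

## 3 Bases of the Algorithm

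Fix $d\gg0$; the search direction of [11] is $\hat d=-d$. For $v\in\mathbb R^p$, consider

$$\min\ t\quad\text{s.t. } f(x)\ge v-td,\quad x\in X,\quad t\ge0. \tag{$P(v)$}$$

This amounts to minimizing the continuous function $\max\{0,\max_j(v_j-f_j(x))/d_j\}$ over $X$, so an optimal solution $(\bar x,\bar t)$ exists. Put $\bar y=f(\bar x)$, $\bar z=v-\bar td$ and $I=\{i\mid g_i(\bar x)=0\}$. The normal $\xi$ of a cut is obtained from the linear system

$$\sum_{j=1}^p\xi_j\nabla f_j(\bar x)=\sum_{i\in I}\eta_i\nabla g_i(\bar x),\qquad \langle\xi,\bar z\rangle=\langle\xi,\bar y\rangle,\qquad \sum_{j=1}^p\xi_j=1,\qquad \xi,\eta\ge0. \tag{3.1}$$

We use the Karush–Kuhn–Tucker theorem in the following form [10, Theorems 28.2 and 28.3]. Let $F,G_1,\dots,G_r$ be finite convex functions on an open convex set $C$, with all $G_i$ negative at some point of $C$. Suppose that $\bar u$ minimizes $F$ over $\{u\in C\mid G_i(u)\le0\text{ for all }i\}$ and that all the functions are differentiable at $\bar u$. Then there are $\lambda_i\ge0$ with $\nabla F(\bar u)+\sum_i\lambda_i\nabla G_i(\bar u)=0$ and $\lambda_iG_i(\bar u)=0$ for all $i$.

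**Proposition 3.1.**

i) *If $\bar t>0$, then (3.1) has a solution.*

ii) *Every solution of (3.1) satisfies $\langle\xi,y\rangle\le\langle\xi,\bar y\rangle$ for all $y\in Y$.*

iii) *If $v\ge0$ and $\varphi(v)\ge\varphi^*$, then $\bar y\in W(Y)$.*

*Proof.* i) Apply the theorem above to $(P(v))$ on $C=U\times(0,\infty)$. The point in (A), with a large $t$, is strictly feasible. Stationarity in $x$ and complementarity give the first two equations of (3.1), with $\xi,\eta\ge0$. Stationarity in $t$ gives $\langle\xi,d\rangle=1$, so we may divide $(\xi,\eta)$ by $\sum_j\xi_j>0$.

ii) For $x\in X$, concavity of the $f_j$ and convexity of the $g_i$ give

$$\langle\xi,f(x)-\bar y\rangle\le\sum_j\xi_j\langle\nabla f_j(\bar x),x-\bar x\rangle=\sum_{i\in I}\eta_i\langle\nabla g_i(\bar x),x-\bar x\rangle\le\sum_{i\in I}\eta_ig_i(x)\le0.$$

iii) Suppose that $y\in Y$ and $y\gg\bar y$. Then $y\gg v-\bar td$, so the minimality of $\bar t$ forces $\bar t=0$. Hence $\varphi(y)>\varphi(v)\ge\varphi^*$, a contradiction. □

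## 4 The Outer Approximation Algorithm

In our notation, the algorithm of [11] reads as follows.

**Initialization.** Choose $\varepsilon>0$ and $d\gg0$. Compute $z^I_j=\max_{x\in X}f_j(x)$ for $j=1,\dots,p$. Set $P^0=[0,z^I]$ and $\alpha_0=0$.

**Iteration $k$**, for $k=0,1,2,\dots$

- $(k_1)$ Choose a vertex $v^k$ of $P^k$ at which $\varphi$ is largest, and set $\beta_k=\varphi(v^k)$. By convexity, $\beta_k=\max_{P^k}\varphi$.
- $(k_2)$ Find a solution $(x^k,t_k)$ of $(P(v^k))$. Set $y^k=f(x^k)$ and $z^k=v^k-t_kd$.
- $(k_3)$ If $\varphi(y^k)>\alpha_k$, set $\alpha_k=\varphi(y^k)$, $y^{best}=y^k$ and $x^{best}=x^k$.
- $(k_4)$ If $\beta_k-\alpha_k\le\varepsilon(|\alpha_k|+1)$, stop. Otherwise obtain $\xi^k$ from (3.1) with $(\bar x,\bar y,\bar z)=(x^k,y^k,z^k)$.
- $(k_5)$ Set $P^{k+1}=\{u\in P^k\mid\langle\xi^k,u\rangle\le\langle\xi^k,y^k\rangle\}$ and $\alpha_{k+1}=\alpha_k$.

Define

$$L=\langle\nabla\varphi(z^I),d\rangle,\qquad \delta=\frac{\varepsilon}{L},\qquad N=\prod_{j=1}^p\left\lceil\frac{z^I_j}{\delta d_j}\right\rceil .$$

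**Theorem 4.1.** *Assume (A) and let $\varepsilon>0$. Whatever choices are made in its steps, the algorithm is well defined and stops within $N$ iterations, and $y^{best}$ is an $\varepsilon$-optimal solution of $(WP_Y)$. The same holds if $\le$ is replaced by $<$ in both $(k_4)$ and (2.1).*

*Proof.* By Proposition 3.1(ii), every $P^k$ that is constructed contains $Y$. Cover $P^0$ by $N$ boxes of the form $[a,a+\delta d]$, which we call cells.

Suppose that iteration $k$ fails either version of the stopping test. Since $\alpha_k\ge\varphi(y^k)>0$ and $\varphi$ is convex,

$$\varepsilon<\beta_k-\alpha_k\le\varphi(v^k)-\varphi(y^k)\le\langle\nabla\varphi(v^k),v^k-y^k\rangle\le Lt_k. \tag{4.1}$$

The last step uses $v^k-y^k\le t_kd$ and $0\le\nabla\varphi(v^k)\le\nabla\varphi(z^I)$. Thus $t_k>\delta$, and $\xi^k$ exists by Proposition 3.1(i).

Take a cell containing $v^k$. Each of its points $u$ satisfies $u\ge v^k-\delta d\gg z^k$, so

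$$\langle\xi^k,u\rangle>\langle\xi^k,z^k\rangle=\langle\xi^k,y^k\rangle. \tag{4.2}$$

This cell therefore meets $P^k$ but not $P^{k+1}$. So each cut deletes a new cell, and a cell meeting $Y$ is never deleted. Hence there are at most $N-1$ cuts and at most $N$ iterations.

Finally, $Y\subset P^k$ gives $\beta_k\ge\varphi^*$, so every $y^k$ lies in $W(Y)$ by Proposition 3.1(iii). The successful stopping test is then (2.1) with $y=y^{best}$ and $\beta=\beta_k$. □

**Remark 4.2.** The proof in [11] passes from $y^k\ge z^k$ to $\varphi(y^k)\ge\varphi(z^k)$. This needs justification, since $\varphi$ is not increasing on all of $\mathbb R^p$ and $z^k$ is not required to be nonnegative. Inequality (4.1) avoids the issue because it never evaluates $\varphi$ at $z^k$.

The proof of the main theorem is now complete, and nothing below is needed for it. The bound $N$ has order $\varepsilon^{-p}$. It can be improved by adding the normal to the point before counting, a device that goes back to Minty [8] and, in convex approximation, to Dudley [4]. Ararat, Ulus and Umer [1] obtain the corresponding rate for a vector optimization algorithm based on Euclidean norm minimization.

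**Proposition 4.3.** *Assume (A), let $p\ge2$ and $\varepsilon>0$, and put $R=\|z^I\|+1/\min_jd_j$, with the Euclidean norm. The algorithm makes at most $(1+R/\sqrt\delta)^{p-1}$ cuts.*

*Proof.* Put $w^k=\xi^k/\langle\xi^k,d\rangle$, so that $\langle w^k,y^k\rangle=\langle w^k,v^k\rangle-t_k$. Suppose that cuts are made at iterations $k<\ell$. The point $v^\ell$ satisfies cut $k$. The point $z^k\le y^k$ satisfies cut $\ell$, by Proposition 3.1(ii). Thus

$$\langle w^k,v^\ell\rangle\le\langle w^k,v^k\rangle-t_k,\qquad \langle w^\ell,v^k\rangle-t_k\le\langle w^\ell,v^\ell\rangle-t_\ell .$$

Adding these inequalities gives $\langle w^\ell-w^k,v^\ell-v^k\rangle\ge t_\ell>\delta$.

Let $q^k$ be the orthogonal projection of $v^k+w^k$ onto $d^\perp$, so that $\|q^k\|\le R$. Since $w^\ell-w^k\in d^\perp$, the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives $\|q^\ell-q^k\|^2>4\delta$. The balls in $d^\perp$ of radius $\sqrt\delta$ about the $q^k$ are therefore disjoint. They lie in a ball of radius $R+\sqrt\delta$, and comparing volumes gives the bound. □

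## 5 Illustrative Examples

In both examples $n=p$, $\mathbf f_1(x)=x_1$ and $\mathbf f_{2i}(x)=\mathbf f_{2i+1}(x)=x_{i+1}$. Thus $f(x)=x$ on $U$, and $Y=X$.

**Example 5.1.** The test with $\le$ does not guarantee (2.1) with $<$. Take $p=2$, $d=(8,1)$, $\varepsilon=1/26$ and

$$X=\{x\mid x_1+8x_2\le41,\ \ 3x_1+8x_2\le59,\ \ x_1+4x_2\ge21\}.$$

This is the triangle with vertices $(1,5)$, $(9,4)$ and $(17,1)$. Hence $z^I=(17,5)$ and $\varphi^*=\varphi(1,5)=26$. The following run is admissible.

| $k$ | $v^k$ | $t_k$ | $y^k$ | $\beta_k$ | $\alpha_k$ | $\xi^k$ |
|---|---|---|---|---|---|---|
| 0 | $(17,5)$ | $1$ | $(9,4)$ | $42$ | $25$ | $(1/9,8/9)$ |
| 1 | $(17,3)$ | $1/2$ | $(13,5/2)$ | $26$ | $25$ | (stop) |

The output is $y^{best}=(9,4)$, and $\varphi^*-\varphi(y^{best})=1=\varepsilon(\varphi(y^{best})+1)$. So (2.1) holds, but no upper bound $\beta$ makes it strict.

**Example 5.2.** The exponent in Proposition 4.3 cannot be lowered. Let $p\ge2$, let $d\gg0$ be arbitrary, and take

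$$X=\{x\mid\varphi(x)\le10p,\ \ x_j\ge1\text{ for all }j\}.$$

Then $\varphi^*=10p$, $z^I_1=9p+1$ and $z^I_j=\sqrt{9p+1}$ for $j\ge2$. Suppose that $\gamma=2\varepsilon(10p+1)\le1$. A prime will denote the last $p-1$ coordinates of a vector.

For $u'\in[2,3]^{p-1}$, the point $u=(10p+\gamma-\|u'\|^2,u')$ lies in $P^0$ and has all coordinates at least $1$. Its value is $\varphi(u)=10p+\gamma$, whereas the final upper bound is at most $10p+\gamma/2$. Hence some cut $k$ removes $u$.

By (3.1), $\xi^k=\eta_0\nabla\varphi(y^k)-\mu$, where $\eta_0\ge0$ vanishes unless $\varphi(y^k)=10p$, and $\mu_j\ge0$ vanishes unless $y^k_j=1$. Since $\xi^k$ is nonnegative and nonzero, $\eta_0>0$. Therefore

$$0<\langle\xi^k,u-y^k\rangle\le\eta_0\langle\nabla\varphi(y^k),u-y^k\rangle=\eta_0\bigl(\gamma-\|u'-(y^k)'\|^2\bigr).$$

So the balls of radius $\sqrt\gamma$ about the points $(y^k)'$ cover a unit cube in $\mathbb R^{p-1}$. Each has volume at most $(2\sqrt\gamma)^{p-1}$, so every run makes at least $\bigl(8(10p+1)\varepsilon\bigr)^{-(p-1)/2}$ cuts.

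## 6 Conclusions

Under assumption (A), finite termination of the normal cone method follows from two inequalities. By (4.1), a failed stopping test forces a step longer than $\delta$. By (4.2), the resulting cut deletes a cell of a fixed finite grid. A separate refinement shows that, for fixed data with $p\ge2$, the number of iterations is $O(\varepsilon^{-(p-1)/2})$ as $\varepsilon\to0$, and Example 5.2 attains this order.
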